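# On heavy tails in ill-posed linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finocchio and Krivobokova bound the sample error of stable reduction algorithms by $\sqrt{\rho/n}+\rho n^{2/q-1}$, for features with effective rank at most $\rho$ and $q>4$ moments. The extent to which this bound can be improved is determined. First, it is attained by a statistically interpretable algorithm when $\rho\ll n^{1-2/q}$. Second, in the same range, if an adaptive algorithm is stable throughout a neighbourhood of the population moments, the second term drops to its minimum with $(\rho n^{4/q-2})^{1/3}$, and this is sharp. Six moments are therefore necessary and sufficient for all such algorithms to have the sub-Gaussian rate over that range. Third, the worst-case error of Partial Least Squares with a fixed number $t$ of well-conditioned components is found, up to constants, for all $2t\le\rho\le n$. It has the sub-Gaussian rate if $q\ge 4t+2$. For every smaller $q$ it can be inconsistent although $\rho/n\to0$ and the response is noiseless.

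## 1 Introduction

In a linear model $y=x^\top\beta+\zeta$ with highly correlated features, the coefficients are commonly estimated by least squares on a subspace chosen from the data. Finocchio and Krivobokova (2025), hereafter FK, treat such methods as functions of the moments $\Sigma=\mathbb E(xx^\top)$ and $\sigma=\mathbb E(xy)$. They call an algorithm *statistically interpretable* if it ignores irrelevant features (adaptivity), stays within the relevant ones (parsimony), and reacts proportionally to perturbations (stability).

Suppose that the effective rank of $\Sigma$ is at most $\rho$ and that the features have $q>4$ moments in every direction. Theorem 2 of FK bounds the sample error of a stable algorithm by a multiple of $\varepsilon+\eta$, where
$$
\varepsilon=\sqrt{\rho/n},\qquad \eta=\rho\,n^{2/q-1}. \tag{1}
$$
The first term is the sub-Gaussian rate. The second is the possible contribution of the largest observation to the sample covariance matrix, and it dominates when $\rho>n^{1-4/q}$. Adaptivity plays no role in that bound. A small example suggests that it should.

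**Example 1 (Toy Model).** Let $\Sigma=\operatorname{diag}(1,0)$ and $\sigma=\beta=(1,0)^\top$. The second coordinate stands for one of many irrelevant directions of tiny variance. With $q$ moments, a sample may contain the observation $x=n^{1/q}(1,\sqrt\rho)^\top$, $y=x^\top\beta$. Adding it to the moments with weight $1/n$ gives
$$
A=\begin{pmatrix}1+\eta/\rho&\eta/\sqrt\rho\\ \eta/\sqrt\rho&\eta\end{pmatrix},\qquad b=\begin{pmatrix}1+\eta/\rho\\ \eta/\sqrt\rho\end{pmatrix}.
$$
This perturbation has size of order $\eta$. However, an adaptive algorithm gives the same output for $(\operatorname{diag}(1,\eta),\sigma)$ as for $(\Sigma,\sigma)$, and the rest of the perturbation has size of order $\eta/\sqrt\rho\le\varepsilon$.

The large observation can still do damage once $\eta\to\infty$. For $1\le\rho\le n$ and $n\to\infty$, Partial Least Squares (PLS) with one component returns
$$
\frac{b^\top b}{b^\top Ab}\,b=\frac{\beta}{1+\eta^3/\rho}+o(1).
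$$
When $q<6$, the ratio $\eta^3/\rho$ can diverge while $\rho/n\to0$.

Three lines of earlier work bear on these effects.

The first concerns covariance matrices in operator norm. The Gaussian rate $\varepsilon$ is due to Koltchinskii and Lounici (2017). The rate $\varepsilon+\eta$ used by FK comes from Jirak et al. (2025), who build on Tikhomirov (2018) and Abdalla and Zhivotovskiy (2024). A single observation shows that $\eta$ cannot be removed for the sample covariance matrix. Robust estimators, such as that of Mendelson and Zhivotovskiy (2020), avoid the problem by replacing the sample moments.

The second shows that particular estimators tolerate heavy tails better than the operator norm suggests. Oliveira (2016) and Mourtada (2022) do so for ordinary least squares, with rates that depend on the dimension. Jirak et al. (2025) also treat empirical eigenvectors.

The third concerns PLS in the Krylov form studied by Helland (1990). Chun and Keleş (2010) prove inconsistency when $p/n$ does not vanish, and Singer et al. (2016) show that it can arise from dependent observations. Error bounds are given by Cook and Forzani (2019) for normal data, by Castelli et al. (2024) for fixed designs, by Finocchio and Krivobokova (2023) for latent factor models, and by Lin et al. (2026) for weighted samples. We know of no earlier result that identifies the number of moments PLS needs.

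In this work, we prove matching upper and lower bounds for the rates in the table below. Upper bounds hold with any fixed probability below one, and lower bounds with probability $1/4$. The lower bounds assume that $\rho$ exceeds a constant and allow $p\gg n$.

| Algorithms | Range | Worst-case relative error |
|---|---|---|
| adaptive, stable at $(\Sigma,\sigma)$ | $\eta\ll1$ | $\varepsilon+\eta$ |
| adaptive, stable near $(\Sigma,\sigma)$ | $\eta\ll1$ | $\varepsilon+\min\{\eta,(\eta^2/\rho)^{1/3}\}$ |
| PLS, $t$ well-conditioned components | $\rho\le n$ | $\varepsilon+\eta^t/\sqrt\rho+\eta^{2t+1}/\rho$ |

In the last row, error and rate are both truncated at one. The upper bound in the first row is that of FK.

## 2 Main Results

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $p$ or $\rho$. Throughout, $1\le\rho\le n$, and $\varepsilon,\eta$ are as in (1).

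**Assumption 1 (Linear, $q>4$ moments).** The pair $(x,y)\in\mathbb R^p\times\mathbb R$ is centered, with $\mathbb E(y\mid x)=x^\top\beta$ and $\beta=\Sigma^\dagger\sigma$. Moreover, $\|\Sigma\|=\|\sigma\|=1$, $\operatorname{Tr}\Sigma\le\rho$, and
$$
\|y\|_{L_q}\le L,\qquad \|x^\top v\|_{L_q}\le L\,\|x^\top v\|_{L_2}\quad\text{for all }v\in\mathbb R^p .
$$

This is Assumption 2 of FK after a choice of units for $x$ and $y$. From $n$ independent copies we form $\widehat\Sigma=n^{-1}\sum_i x_ix_i^\top$ and $\widehat\sigma=n^{-1}\sum_i x_iy_i$, and we put $\Delta=\widehat\Sigma-\Sigma$.

### 2.1 Reduction Algorithms

A *pair* $(A,b)$ consists of a positive semidefinite matrix $A$ and a vector $b$ in its range $\mathcal R(A)$. The distance between two pairs is $d=\|A-A'\|\vee\|b-b'\|$. Let
$$
\mathcal K_t(A,b)=\operatorname{span}\{b,Ab,\dots,A^{t-1}b\},\qquad \mathcal K(A,b)=\mathcal K_p(A,b).
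$$
The space $\mathcal K(A,b)$ is the smallest $A$-invariant subspace containing $b$, so it is the *relevant subspace* of FK. We denote by $A_y$ the matrix that equals $A$ on $\mathcal K(A,b)$ and vanishes on its orthogonal complement.

**Definition 1.** A *reduction algorithm* $\mathcal A$ measurably assigns to each pair nested subspaces $\mathcal B^{(1)}\subseteq\dots\subseteq\mathcal B^{(p)}$ with $\dim\mathcal B^{(t)}\le t$. With $U^{(t)}$ the orthogonal projection onto $\mathcal B^{(t)}$, its coefficients are
$$
\beta^{(t)}(A,b)=(U^{(t)}AU^{(t)})^\dagger U^{(t)}b,
$$
and $\beta^{(p)}(A,b)=A^\dagger b$ is required. The algorithm is *adaptive* if it always selects the same subspaces for $(A,b)$ as for $(A_y,b)$. It is *parsimonious* if $\mathcal B^{(p)}(A,b)\subseteq\mathcal K(A,b)$ for all pairs.

These are the properties of FK, imposed at every pair.

**Definition 2.** Fix a step $t$ and a number $M\ge2$. Write $U=U^{(t)}$ and $U_0=U(\Sigma,\sigma)$, and let $\mathcal N$ be the set of pairs within distance $1/M$ of $(\Sigma,\sigma)$. The algorithm is *$M$-stable* at $(\Sigma,\sigma)$ if
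$$
U_0\Sigma U_0\succeq U_0/M,\qquad \|U_0\sigma\|\ge1/M,
$$
and if
$$
\|U(A,b)-U(A',b')\|\le M d \tag{2}
$$
for all $(A,b)\in\mathcal N$ and $(A',b')=(\Sigma,\sigma)$. It is *uniformly $M$-stable* if, in addition, (2) holds for any two pairs in $\mathcal N$.

For an $M$-stable algorithm, the constant $M_{\mathcal A}(\Sigma,\sigma)$ of FK is at most $2M^2(4M+1)$. Uniform stability is stronger than what FK assume, but both algorithms of Section 3 have it. The sample error at step $t$ is
$$
\operatorname{Err}_{\mathcal A}=\frac{\|\beta^{(t)}(\widehat\Sigma,\widehat\sigma)-\beta^{(t)}(\Sigma,\sigma)\|}{\|\beta^{(t)}(\Sigma,\sigma)\|}.
$$

### 2.2 Sample Error of Adaptive Algorithms

Define
$$
\varphi=\varepsilon+\min\big\{\eta,\ (\eta^2/\rho)^{1/3}\big\}.
$$

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal A$ be adaptive and uniformly $M$-stable at $(\Sigma,\sigma)$. There is $C=C(q,L,M)$ such that, whenever $C(\varepsilon+\eta)\le\nu<1$,*
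$$
\mathbb P\big(\operatorname{Err}_{\mathcal A}\le C\varphi/\nu\big)\ge1-\nu .
$$

All proofs are in Appendix B. Theorem 1 does not require any feature to be irrelevant. Rounding the eigenvalues of $\Sigma$ to a grid of mesh $h$ leaves at most $2/h$ relevant directions, and adaptivity then discards the sampling error within the remaining block. This rounding device is borrowed from the proof of the Weyl–von Neumann theorem; see Kato (1966, Chapter X). The cube root comes from optimizing $h$. The next theorem shows that nothing is lost in this argument.

**Theorem 2.** *For every $q>4$ there are $L_0,M_0,c>0$ with the following property. Let $16\le\rho\le n$. In each case below, there are a dimension $p$, a law satisfying Assumption 1 with $L=L_0$, and an adaptive and parsimonious algorithm $\mathcal A$, such that at step $t=1$ the stated error bound holds with probability at least $1/4$.*

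1. *If $\eta\le1/2$: $\mathcal A$ is uniformly $M_0$-stable and $\operatorname{Err}_{\mathcal A}\ge c\varphi$.*
2. *If $\eta\le1/2$: $\mathcal A$ is $M_0$-stable and $\operatorname{Err}_{\mathcal A}\ge c(\varepsilon+\eta)$.*
3. *If $\eta\ge12$: $\mathcal A$ is uniformly $M_0$-stable and $\operatorname{Err}_{\mathcal A}\ge c$.*

*The stated stability holds at both $(\Sigma,\sigma)$ and $(\Sigma_y,\sigma)$. At these pairs every selected subspace is $\operatorname{span}\{\beta\}$, and the nonzero eigenvalues of $\Sigma_y$ lie in $(1/2,1]$.*

In the terminology of FK, the last two sentences say that $\beta$ is the $\tau$-identifiable parameter for every $\tau\ge\sqrt2$, and that the algorithms are statistically interpretable with zero population error.

Case 2 shows that the bound of FK is sharp under their own notion of stability, even for interpretable algorithms. Hence uniformity cannot be dropped from Theorem 1. Neither can adaptivity, by Remark 1 in Appendix B.1. Case 3 shows that the restriction to small $\eta$ is also needed.

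To read off the role of $q$, rewrite the rate as
$$
\varphi=\sqrt{\frac\rho n}\left[1+\min\left\{\Big(\frac{\rho}{n^{1-4/q}}\Big)^{1/2},\ \Big(\frac{n^{8/q-1}}{\rho}\Big)^{1/6}\right\}\right].
$$
The minimum is largest at $\rho=n^{1/2-1/q}$, where it equals $n^{(6-q)/(4q)}$. This gives the following.

**Corollary 1 (Six moments).** *Let $n\to\infty$ and $16\le\rho=o(n^{1-2/q})$, and fix $L\ge L_0$ and $M\ge M_0$. Consider the worst case over laws satisfying Assumption 1 and over adaptive, uniformly $M$-stable algorithms. If $q\ge6$, its rate is $\sqrt{\rho/n}$. If $4<q<6$, its rate is slower by a factor tending to infinity exactly when $n^{1-4/q}\ll\rho\ll n^{8/q-1}$.*

For $q=6$, the range of the sub-Gaussian rate grows from $\rho\lesssim n^{1/3}$ to $\rho\ll n^{2/3}$. For $q=5$ and $\rho=n^{1/2}$, the earlier bound is $n^{-1/10}$, the exact rate is $n^{-7/30}$, and the sub-Gaussian rate is $n^{-1/4}$.

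## 3 Applications to Algorithms

Once $\eta$ is large, $\widehat\Sigma$ can leave the neighbourhood in which stability applies. The error then depends on how an algorithm treats very large eigenvalues. We examine two algorithms under the following condition.

**Assumption 2 ($t$ well-conditioned components).** The matrix $H_t=(\sigma^\top\Sigma^{i+j-1}\sigma)_{i,j=1}^t$ satisfies $H_t\succeq I/M$.

### 3.1 Partial Least Squares

PLS selects $\mathcal B^{(t)}=\mathcal K_t(A,b)$, so it is adaptive and parsimonious. Under Assumption 2, the basis $b,\dots,A^{t-1}b$ is Lipschitz and well-conditioned near $(\Sigma,\sigma)$. PLS is thus uniformly stable, with a constant depending only on $t$ and $M$. Define
$$
\psi_t=\varepsilon+\frac{\eta^t}{\sqrt\rho}+\frac{\eta^{2t+1}}{\rho}
=\varepsilon+\varepsilon^{2t-1}n^{\frac{2t}{q}-\frac12}+\varepsilon^{4t}n^{\frac{4t+2}{q}-1}.
$$

**Theorem 3.** *Fix $q>4$ and $t\ge1$.*

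1. *Under Assumptions 1 and 2, for every $\nu\in(0,1)$ there is $C=C(q,t,L,M,\nu)$ such that, for all $1\le\rho\le n$,*
$$
\mathbb P\big(1\wedge\operatorname{Err}_{\rm PLS}\le C\psi_t\big)\ge1-\nu .
$$
2. *There are $L_1,M_1,c>0$, depending only on $q$ and $t$, such that for all $2t\le\rho\le n$ some law satisfies Assumptions 1 and 2 with $L=L_1$ and $M=M_1$, and*
$$
\mathbb P\big(\operatorname{Err}_{\rm PLS}\ge c\,(1\wedge\psi_t)\big)\ge1/4 .
$$
*Under this law $y=x^\top\beta$, the relevant subspace has dimension $t$, and the nonzero eigenvalues of $\Sigma_y$ lie in $(1/2,1]$.*

The upper bound remains useful when $\|\widehat\Sigma\|$ diverges. Its proof controls how much of $\widehat\sigma$ can lie along large sample eigenvalues (Lemma 5).

Put
$$
\gamma_t=\Big(1+\frac1{2t}\Big)\Big(1-\frac2q\Big).
$$
The third term of $\psi_t$ equals $(\rho/n^{\gamma_t})^{2t}$. The second term is at most $\varepsilon$ if $\eta\le1$, and at most the square root of the third otherwise. Theorem 3 therefore yields the following.

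**Corollary 2 ($4t+2$ moments).** *Consider PLS with $t$ components over all laws satisfying Assumptions 1 and 2, for fixed $L\ge L_1$ and $M\ge M_1$. If $q\ge4t+2$, its error, truncated at one, is $O_{\mathbb P}(\sqrt{\rho/n})$ for all $\rho\le n$. If $4<q<4t+2$, then $\gamma_t<1$, and PLS is uniformly consistent if and only if $\rho=o(n^{\gamma_t})$.*

Each further component thus costs four moments. With five components, as in the simulations of FK, the condition $\rho/n\to0$ guarantees consistency only when $q\ge22$.

### 3.2 Rational Krylov Projections

The failure of PLS comes from taking powers of $\widehat\Sigma$. It disappears with the rational Krylov spaces of Ruhe (1984),
$$
\mathcal B^{(t)}(A,b)=\operatorname{span}\{(I+A)^{-1}b,\dots,(I+A)^{-t}b\}. \tag{3}
$$
The shift is in the units $\|\Sigma\|=1$, so this algorithm uses the scale of the features. It is adaptive and parsimonious. Like PLS, it returns $\beta$ at $(\Sigma,\sigma)$ when the relevant subspace has dimension $t$.

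**Proposition 1.** *Under Assumptions 1 and 2, algorithm (3) is uniformly stable with a constant depending only on $t$ and $M$. For all $1\le\rho\le n$, it satisfies $\mathbb P(1\wedge\operatorname{Err}\le C\varepsilon)\ge1-\nu$ with $C=C(t,L,M,\nu)$.*

The proof uses only fourth moments.

## 4 Discussion

FK introduced adaptivity to control the population error. Together with uniform stability, it also limits the effect of heavy tails on the sample error, by the exact amount given in Theorems 1 and 2. Beyond $\rho\asymp n^{1-2/q}$ these properties give no protection, and two algorithms with the same population output can behave very differently.

Our lower bounds concern algorithms. By Proposition 1, the additional terms in $\psi_t$ are not limits on the information in the sample moments. The algorithms in Theorem 2 are built for the given law, and the one in case 1 is not equivariant under rotations of the features. We leave open whether equivariance lowers the threshold of six moments. We also do not track the dependence of the constants in Theorem 3 on $t$.

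## A Auxiliary Results

### A.1 Numerical Perturbation Theory

**Lemma 1.** *If $\mathcal A$ is uniformly $M$-stable, then $\|\beta^{(t)}(\Sigma,\sigma)\|\ge1/M$, and $\beta^{(t)}$ is $54M^3$-Lipschitz on the pairs within distance $1/(12M^2)$ of $(\Sigma,\sigma)$.*

*Proof.* Put $H=UAU+I-U$. On the stated set $\|A\|,\|b\|\le2$, so (2) gives
$$
\|H-H'\|\le(5M+1)d\le6Md .
$$
At $(\Sigma,\sigma)$ we have $I/M\preceq H\preceq I$. Hence $H\succeq I/(2M)$ on the whole set, and there $\beta^{(t)}=H^{-1}Ub$. The first claim follows from $\|U_0\sigma\|\ge1/M$. For the second,
$$
\|H^{-1}Ub-H'^{-1}U'b'\|\le2M(2M+1)d+(2M)^2\cdot6Md\cdot2\le54M^3d.\qquad\square
$$

**Lemma 2.** *Let $f(\lambda)=\int\tilde f(s)e^{is\lambda}\,ds$ be smooth with compact support. For symmetric $A,A'$ and any vector $v$,*
$$
\|f(A)v-f(A')v\|\le\int|s\tilde f(s)|\int_0^1\|(A-A')e^{iasA'}v\|\,da\,ds .
$$
*In particular, $\|f(A)-f(A')\|\le C_f\|A-A'\|$ in every dimension.*

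*Proof.* Integrate Duhamel's formula
$$
e^{isA}-e^{isA'}=is\int_0^1e^{i(1-a)sA}(A-A')e^{iasA'}\,da
$$
against $\tilde f$. $\square$

### A.2 Empirical Processes

**Lemma 3.** *Under Assumption 1, for every fixed real or complex vector $v$,*
$$
\mathbb E\|x\|^q\le L^q\rho^{q/2},\qquad \mathbb E\|\Delta v\|^2\le L^4\varepsilon^2\|v\|^2,\qquad \mathbb E\|\widehat\sigma-\sigma\|^2\le L^4\varepsilon^2 .
$$

*Proof.* The first bound is Minkowski's inequality for $\sum_j(x^\top e_j)^2$ in $L_{q/2}$. For real $v$, independence bounds the other two expectations by $n^{-1}\mathbb E\{\|x\|^2(x^\top v)^2\}$ and $n^{-1}\mathbb E\{\|x\|^2y^2\}$. Now apply the Cauchy–Schwarz inequality. For complex $v$, add the bounds for its real and imaginary parts. $\square$

We use one substantial external result, Theorem 3.1 in the arXiv version of Jirak et al. (2025), which FK quote as Theorem 6. Let $\chi$ be a centered random vector with covariance $S$, and suppose that $\|\chi^\top v\|_{L_q}\le\kappa\|\chi^\top v\|_{L_2}$ for all $v$ and some $q>4$. Put $r(S)=\operatorname{Tr}S/\|S\|$. If $r(S)/N$ is below a sufficiently small constant, then independent copies of $\chi$ satisfy
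$$
\mathbb E\Big\|\frac1N\sum_{i=1}^N\chi_i\chi_i^\top-S\Big\|\le C(\kappa,q)\Big\{\|S\|\sqrt{\frac{r(S)}N}+\frac{(\mathbb E\max_{i\le N}\|\chi_i\|^q)^{2/q}}N\Big\}. \tag{4}
$$
We need a version that survives rescaling and truncation.

**Lemma 4.** *Let $\Gamma\succeq0$ satisfy $\|\Gamma\|\le1$ and $\operatorname{Tr}\Gamma\le T$, where $1\le T\le2n$. If $\|z^\top v\|_{L_q}\le L(v^\top\Gamma v)^{1/2}$ for all $v$, then independent copies of $z$ satisfy*
$$
\mathbb E\Big\|\frac1n\sum_{i=1}^nz_iz_i^\top-\mathbb Ezz^\top\Big\|\lesssim\sqrt{\frac Tn}+\frac{(\mathbb E\max_{i\le n}\|z_i\|^q)^{2/q}}n\lesssim\sqrt{\frac Tn}+Tn^{2/q-1},
$$
*with constants depending only on $q$ and $L$.*

*Proof.* Replace $z$ by $(z,0)$ and $\Gamma$ by $\Gamma\oplus1$, so that $\|\Gamma\|=1$ and $\operatorname{Tr}\Gamma\le2T$. Let $\chi=sz+\Gamma^{1/2}\xi$. Here $s$ and the coordinates of $\xi$ in an eigenbasis of $\Gamma$ are independent random signs, independent of $z$.

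The vector $\chi$ is centered, and its covariance satisfies $\Gamma\preceq S\preceq(1+L^2)\Gamma$. Khintchine's inequality allows $\kappa=L+\sqrt q$. Moreover, $\|\chi\|^2\le2\|z\|^2+4T$. Thus (4) applies with $N$ a sufficiently large constant multiple of $n$.

Given $z_1,\dots,z_n$, the matrix on the left of (4) has conditional expectation $N^{-1}\sum_{i\le n}(z_iz_i^\top-\mathbb Ezz^\top)$. Jensen's inequality gives the first bound. The second follows from $\mathbb E\max_i\|z_i\|^q\le nL^qT^{q/2}$. $\square$

**Lemma 5.** *Let Assumption 1 hold and let $\nu\in(0,1)$. There are $B=B(q,L,\nu)\ge1$ and an event $\Omega$ of probability at least $1-\nu$ with the following property. Let $\Pi$ be the spectral projection of $\widehat\Sigma$ for the interval $(2B,\infty)$, and put $Z_j=\widehat\sigma^\top\widehat\Sigma^{j-1}\Pi\widehat\sigma$. Then, for every integer $j\ge1$,*
$$
\mathbb E(Z_j\mathbf 1_\Omega)\le C(q,L,\nu,j)\,\big(\varepsilon^2+\eta^{j+1}/\rho\big).
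$$

*Proof. Step 1: the event.* Put $D=\|x\|^2/n$ and $D_i=\|x_i\|^2/n$. By Lemma 3,
$$
\mathbb ED^{q/2}\le L^q\varepsilon^q=L^q\eta^{q/2}/n .
$$
Let $\Omega$ be the event on which
$$
\Big\|\frac1n\sum_i\frac{x_ix_i^\top}{1\vee D_i}\Big\|\le B,\qquad \frac1n\sum_iy_i^2\le B,\qquad \max_iD_i\le u_*:=B(1\vee\eta).
$$
Apply Lemma 4 with $\Gamma=\Sigma$ to $z=x/\sqrt{1\vee D}$, which satisfies $\|z\|^2\le n$. It shows that the first norm has bounded expectation. Markov's inequality and a union bound give $\mathbb P(\Omega)\ge1-\nu$ for large $B$.

*Step 2: one level.* Fix $u\ge1$, and put $I=\{i:D_i>u\}$ and $\pi_u=\mathbb P(D>u)$. Split
$$
\widehat\Sigma=S+T,\qquad \widehat\sigma=s+s',
$$
where $T$ and $s'$ collect the terms with $i\in I$. On $\Omega$ we have
$$
\|S\|\le Bu,\qquad \|s\|^2\le B^2u. \tag{5}
$$
The first inequality holds because $1\vee D_i\le u$ for $i\notin I$. The second follows from $\|s\|^2\le\|S\|\,n^{-1}\sum_iy_i^2$.

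Let $\Pi_u$ be the spectral projection of $\widehat\Sigma$ for $(2Bu,\infty)$. Negative powers of $\widehat\Sigma$ are taken on the range of $\Pi_u$. Since $T\preceq\widehat\Sigma$,
$$
\|\widehat\Sigma^{-1/2}\Pi_uT^{1/2}\|\le1. \tag{6}
$$
Let $X_I$ have rows $x_i^\top$ and let $y_I$ have entries $y_i$, for $i\in I$. Then $T=X_I^\top X_I/n$ and $s'=X_I^\top y_I/n$, so (6) gives
$$
\|\widehat\Sigma^{-1/2}\Pi_us'\|^2\le\frac1n\sum_{i\in I}y_i^2. \tag{7}
$$

To treat $s$, iterate the identity $\Pi_uv=\widehat\Sigma^{-1}\Pi_u(Tv+Sv)$. Under (5) the remainder decays geometrically, so
$$
\Pi_us=\sum_{l\ge0}\widehat\Sigma^{-l-1}\Pi_uTS^ls .
$$
By (6),
$$
\|\widehat\Sigma^{-1/2}\Pi_us\|\le\sum_{l\ge0}(2Bu)^{-l-1}\|T^{1/2}S^ls\|. \tag{8}
$$

Condition on $I$ and on the observations outside $I$, and call this information $\mathcal F$. It determines $S$, $s$ and whether (5) holds. The observations in $I$ remain independent, each with the law of $(x,y)$ given $D>u$. For $\mathcal F$-measurable $v$, Hölder's inequality gives
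$$
\mathbb E(v^\top Tv\mid\mathcal F)\le\frac{|I|}n\,L^2\pi_u^{-2/q}\|v\|^2 .
$$
If $\pi_u=0$, then $T=0$ almost surely and this bound is not needed. Since $\mathbb E|I|=n\pi_u$, it follows that
$$
\mathbb E\big(\mathbf 1_{\{(5)\text{ holds}\}}\|T^{1/2}S^ls\|^2\big)\le L^2(Bu)^{2l}B^2u\,\pi_u^{1-2/q}.
$$
Apply Minkowski's inequality to (8) and combine with (7). This yields
$$
\mathbb E\big(\mathbf 1_\Omega\|\widehat\Sigma^{-1/2}\Pi_u\widehat\sigma\|^2\big)\le2L^2u^{-1}\pi_u^{1-2/q}+2\,\mathbb E\big(y^2\mathbf 1_{\{D>u\}}\big). \tag{9}
$$

*Step 3: summation.* On $\Omega$, inequality (5) with $u=u_*$ gives $\|\widehat\Sigma\|\le Bu_*$. With $u$ ranging over those of $1,2,4,\dots$ that do not exceed $u_*$, we therefore have
$$
Z_j\le\sum_u(4Bu)^j\|\widehat\Sigma^{-1/2}\Pi_u\widehat\sigma\|^2 .
$$
Put $a=(j+1-q/2)_+$. Markov's inequality gives $\pi_u^{1-2/q}\le(L\varepsilon)^{q-2}u^{1-q/2}$, so
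$$
\sum_uu^{j-1}\pi_u^{1-2/q}\le2u_*^a(L\varepsilon)^{q-2}.
$$
For the second term of (9), note that
$$
\sum_uu^j\mathbf 1_{\{D>u\}}\le2(D\wedge u_*)^j\mathbf 1_{\{D>1\}}\le2u_*^aD^{q/2-1},
$$
and that $\mathbb E(y^2D^{q/2-1})\le L^q\varepsilon^{q-2}$ by Hölder's inequality. Altogether,
$$
\mathbb E(Z_j\mathbf 1_\Omega)\lesssim\varepsilon^{q-2}(1\vee\eta)^a .
$$
If $\eta\le1$ or $a=0$, the right side is at most $\varepsilon^2$. Otherwise it equals $\eta^{j+1}/\rho$, because $\eta^{q/2}=n\varepsilon^q$. $\square$

### A.3 Designs with One Large Observation

All lower bounds use the following laws. Fix an integer $1\le k\le\rho/2$, and put
$$
\lambda_j=1-\frac{j-1}{2k},\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k).
$$
Let $R=rn^{1/q}$ with probability $1/n$ and $R=r$ otherwise, where
$$
r^{-2}=1-1/n+n^{2/q-1}\in[1,2].
$$
Then $\mathbb ER^2=1$ and $\mathbb ER^q\le2$. With $\xi$ uniform on $\{-1,1\}^m$ and all ingredients independent, set
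$$
x=R\Big(u,\ \sqrt{\rho/(2m)}\;\xi\Big)\in\mathbb R^{k+m},\qquad y=x^\top\beta+\zeta,
$$
where $\beta=k^{-1/2}(\lambda_1^{-1},\dots,\lambda_k^{-1},0,\dots,0)^\top$. We use two choices of $u$ and $\zeta$.

* **Design I.** The vector $\Lambda^{-1/2}u$ is uniform on $\{-1,1\}^k$, and $\zeta$ is standard normal.
* **Design II.** We take $u=s\sqrt{k\lambda_J}\,e_J$, with $s$ a random sign and $J$ uniform on $\{1,\dots,k\}$, and $\zeta=0$.

In both designs $\Sigma=\Lambda\oplus\lambda_0I_m$, where $\lambda_0=\rho/(2m)$. We always take $m$ so large that $\lambda_0\le1/8$. Moreover,
$$
\sigma=k^{-1/2}\sum_{j\le k}e_j,\qquad \Sigma_y=\Lambda\oplus0,\qquad 1\le\|\beta\|\le2 .
$$
By Khintchine's inequality, Assumption 1 holds with $L=3\sqrt q$ in Design I. In Design II we also use $|u^\top v|^2\le k\,v^\top\Lambda v$, which gives $L=2(\sqrt k+\sqrt q)$.

Let $P$ be the projection onto the first $k$ coordinates, and let $Q=I-P$. Let $\mathcal O$ be the event that exactly one $R_i$ takes the large value. Its probability is $(1-1/n)^{n-1}>0.36$. On $\mathcal O$ we label that observation $i=1$ and put
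$$
\eta'=\frac{R_1^2\rho}{2n}\in[\eta/4,\ \eta/2].
$$
Finally, let $w_i=(0,\xi_i/\sqrt m)$. For fixed $n$, the Gram matrix of these unit vectors tends to $I_n$ in probability as $m\to\infty$. We choose $m$ last.

**Lemma 6.** *Suppose that $(w_i^\top w_l)_{i,l}\succeq I_n/2$ and $\|P\widehat\Sigma P\|\le B$, where $B\ge1$. Then every $v\in\mathcal R(\widehat\Sigma)$ satisfies $\|v-\beta\|\ge\varepsilon/(6\sqrt B)$.*

*Proof.* Write $v=\sum_i\alpha_ix_i$. Then $\|Qv\|^2\ge\rho\|\alpha\|^2/8$ and $\|Pv\|^2\le nB\|\alpha\|^2$. If $\|Pv\|\ge1/2$, this gives $\|v-\beta\|\ge\|Qv\|\ge\varepsilon/(2\sqrt{8B})$. Otherwise $\|v-\beta\|\ge1/2$. $\square$

## B Proofs

### B.1 Proofs for Section 2

**Proof of Theorem 1.** Write $F=\beta^{(t)}$ and $h=(\eta^2/\rho)^{1/3}$. Lemmas 3 and 4 give
$$
\mathbb E\|\widehat\sigma-\sigma\|\lesssim\varepsilon,\qquad \mathbb E\|\Delta\|\lesssim\varepsilon+\eta. \tag{10}
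$$
If $h\ge\eta$, the claim follows from (10), Markov's inequality and Lemma 1. So assume $h<\eta<1$.

Form $\Sigma_h$ by rounding each positive eigenvalue of $\Sigma$ up to a multiple of $h$. This matrix has the same range as $\Sigma$, satisfies $\|\Sigma_h-\Sigma\|\le h$, and has at most $2/h$ distinct positive eigenvalues. The projection $P$ onto $\mathcal K(\Sigma_h,\sigma)$ therefore has rank at most $2/h$. It commutes with $\Sigma_h$. Put $Q=I-P$ and
$$
A'=P\Sigma_hP+Q\widehat\Sigma Q .
$$
Both $(A',\sigma)$ and $(\Sigma_h,\sigma)$ are pairs with relevant part $P\Sigma_hP$. Adaptivity gives
$$
F(A',\sigma)=F(\Sigma_h,\sigma). \tag{11}
$$
With $W=\widehat\Sigma-\Sigma_h$, we have $\widehat\Sigma-A'=W-QWQ=WP+PWQ$. Hence
$$
\|\widehat\Sigma-A'\|\le2\|\Delta P\|+2h. \tag{12}
$$

To bound $\|\Delta P\|$, we rescale the blocks, as is customary in relative perturbation theory. Put $k=\rho\wedge(2/h)$ and $V=P+\sqrt{k/\rho}\,Q$. The matrix $\Gamma=V\Sigma V$ has norm at most one, and
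$$
\operatorname{Tr}\Gamma=\operatorname{Tr}(P\Sigma)+(k/\rho)\operatorname{Tr}(Q\Sigma)\le2k .
$$
Since $\Delta P=V^{-1}(V\Delta V)P$, Lemma 4 with $z=Vx$ yields
$$
\mathbb E\|\Delta P\|\lesssim\sqrt{\frac\rho k}\Big(\sqrt{\frac kn}+kn^{2/q-1}\Big)=\varepsilon+\eta\sqrt{\frac k\rho}\le\varepsilon+\sqrt2\,h. \tag{13}
$$

With probability at least $1-\nu$, the three norms in (10) and (13) are at most $3/\nu$ times their expectations. Note that $\|A'-\Sigma\|\le3\|\Delta\|+2h$. So if $C(\varepsilon+\eta)\le\nu$ with $C$ large, the pairs $(\widehat\Sigma,\widehat\sigma)$, $(A',\sigma)$ and $(\Sigma_h,\sigma)$ all lie in the set of Lemma 1 on this event. By (11) and (12),
$$
\begin{aligned}
\|F(\widehat\Sigma,\widehat\sigma)-F(\Sigma,\sigma)\|&\le\|F(\widehat\Sigma,\widehat\sigma)-F(A',\sigma)\|+\|F(\Sigma_h,\sigma)-F(\Sigma,\sigma)\|\\
&\le54M^3\big(\|\widehat\sigma-\sigma\|+2\|\Delta P\|+3h\big)\lesssim(\varepsilon+h)/\nu .
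\end{aligned}
$$
It remains to divide by $\|F(\Sigma,\sigma)\|\ge1/M$. $\square$

**Proof of Theorem 2.** We use Design I with $k\ge2$. We call $(\Sigma,\sigma)$ and $(\Sigma_y,\sigma)$ the base pairs.

*Step 1: a family of algorithms.* Fix a smooth, compactly supported $f$ with $f(\lambda)=1/\lambda$ on $[1/2,1]$. Let $\Phi$ be a measurable map from pairs to $[0,1]$ that depends only on $(A_y,b)$ and vanishes at the base pairs. Put
$$
\omega(A,b)=f(A)b+\Phi(A,b)\,b,
$$
and select
$$
\mathcal B^{(1)}=\operatorname{span}\{\omega\},\qquad \mathcal B^{(j)}=\operatorname{span}\{\omega,A^\dagger b\}\quad(j\ge2).
$$
Both $\omega$ and $A^\dagger b$ lie in $\mathcal K(A,b)$ and depend only on $(A_y,b)$. So this is an adaptive and parsimonious reduction algorithm.

At the base pairs both vectors equal $\beta$, and $\beta^\top\Sigma\beta\ge\|\beta\|^2/2$ and $\sigma^\top\beta\ge\|\beta\|/2$. The projection onto $\operatorname{span}\{\omega\}$ is Lipschitz in $\omega$ on $\{\|\omega\|\ge1/2\}$. Lemma 2 therefore gives the following, with an absolute constant $M_0$.

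* If $\Phi$ is Lipschitz with an absolute constant within distance $1/8$ of a base pair, the algorithm is uniformly $M_0$-stable there.
* If $\Phi$ is bounded by the distance to a base pair, the algorithm is $M_0$-stable there.

*Step 2: the error dominates $\varepsilon+\Phi$.* Write $\widehat\Phi$, $\widehat\omega$ and $\widehat\beta$ for the values at $(\widehat\Sigma,\widehat\sigma)$ and step one. Then $\widehat\omega=\beta+\widehat\Phi\sigma+z$, where
$$
z=\{f(\widehat\Sigma)-f(\Sigma)\}\sigma+\{f(\widehat\Sigma)+\widehat\Phi I\}(\widehat\sigma-\sigma).
$$
Lemmas 2 and 3 give $\mathbb E\|z\|\lesssim\varepsilon$. For a large constant $B=B(q)$, each of the following events has probability at least $0.98$.

* The remainder satisfies $\|z\|\le B\varepsilon$.
* In cases 1 and 2, $\|\widehat\Sigma\|\le B$, by (10). In case 3, where we take $k=2$, $\|P\widehat\Sigma P\|\le B$, since its expected trace is at most two.
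* The Gram matrix of the $w_i$ is as close to $I_n$ as we wish, once $m$ is large.

We work on the intersection of these events with $\mathcal O$. It has probability more than $1/4$.

For $J$ uniform on $\{1,\dots,k\}$, the squared distance from $\beta$ to $\operatorname{span}\{\sigma\}$ is
$$
\operatorname{Var}(1/\lambda_J)\ge\operatorname{Var}(\lambda_J)=\frac{k^2-1}{48k^2}\ge\frac1{64}.
$$
As $\|\beta\|\le2$, there is a unit vector $e\perp\beta$ with $e^\top\sigma\ge1/16$. If $\|\widehat\beta-\beta\|\le1/2$, then $\|\widehat\beta\|\ge1/2$, and
$$
\|\widehat\beta-\beta\|\ge|e^\top\widehat\beta|=\|\widehat\beta\|\,\frac{|e^\top\widehat\omega|}{\|\widehat\omega\|}\ge\frac{\widehat\Phi/16-B\varepsilon}{2(3+B)} .
$$
Since $\widehat\Phi\le1$, we have $\widehat\Phi\lesssim\|\widehat\beta-\beta\|+\varepsilon$ in any case. Lemma 6 gives $\varepsilon\lesssim\|\widehat\beta-\beta\|$. Consequently,
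$$
\operatorname{Err}_{\mathcal A}\gtrsim\varepsilon+\widehat\Phi. \tag{14}
$$

Near-orthogonality of the $w_i$ also gives
$$
\widehat\Sigma w_1=\eta'\big\{w_1+\sqrt{2/\rho}\,(u_1,0)\big\}+o(1),\qquad k/2\le\|u_1\|^2\le k, \tag{15}
$$
where the $o(1)$ term can be made arbitrarily small through the choice of $m$.

*Step 3: case 1.* Put $h=(\eta^2/\rho)^{1/3}<1$ and $k=\lfloor(\rho/2)\wedge(2/h)\rfloor\ge2$. Fix a smooth, compactly supported $g$ with $g=0$ on $[0,1/4]$ and $g(\lambda)=\lambda$ on $[1/2,1]$. Define
$$
\Phi(A,b)=\frac1{20k}\wedge\big(\|g(A_y)-\Sigma_y\|+\|b-\sigma\|\big).
$$
The map $(A,b)\mapsto A_y$ is discontinuous, so stability needs an argument. Let $\Phi^\circ$ be the same expression with $g(A)$ in place of $g(A_y)$. By Lemma 2, $\Phi^\circ$ is Lipschitz with an absolute constant. We claim that $\Phi=\Phi^\circ$ within distance $1/8$ of either base pair.

For such a pair, the $(k+1)$-th largest eigenvalue of $A$ is at most $1/4$. Hence $g(A)$ has rank at most $k$. Also,
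$$
g(A)=g(A_y)+g(A-A_y),
$$
where the two terms have ranges in $\mathcal K(A,b)$ and in its orthogonal complement. It suffices to show that $g(A-A_y)=0$ whenever $\Phi$ or $\Phi^\circ$ is less than $1/(20k)$.

If $\Phi<1/(20k)$, then $g(A_y)$ has rank at least $k$. The second term therefore vanishes.

Suppose instead that $\Phi^\circ<1/(20k)$, and put $\delta=\|g(A)-\Sigma_y\|$. By Weyl's inequality, $g(A)$ has a simple eigenvalue within $\delta$ of each $\lambda_j$, $1\le j\le k$. Write a corresponding unit eigenvector as $v_j=ae_j+v'$ with $v'\perp e_j$. Then $\|(\Sigma_y-\lambda_jI)v'\|\le2\delta$. This gives $\|v'\|\le4k\delta\le1/5$, and so $|a|\ge0.97$. The Cauchy–Schwarz inequality also gives
$$
|\sigma^\top v'|\le\frac{2\delta}{\sqrt k}\Big(\sum_{1\le l\le k,\ l\ne j}\frac1{(\lambda_l-\lambda_j)^2}\Big)^{1/2}\le\frac{4k\delta}{\sqrt k}\cdot\frac\pi{\sqrt3}\le\frac{0.4}{\sqrt k}.
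$$
Since $\|b-\sigma\|\le0.05/\sqrt k$, we obtain $|b^\top v_j|\ge0.52/\sqrt k>0$. The spectral projection $v_jv_j^\top$ of $g(A)$ is a polynomial in $A$, so $v_j\in\mathcal K(A,b)$. The $k$ vectors $v_j$ span the range of $g(A)$. Hence $g(A-A_y)=0$, which proves the claim and uniform stability.

It remains to bound $\widehat\Phi$ from below. The matrix $g(\widehat\Sigma_y)$ commutes with $\widehat\Sigma$, and $Q\Sigma_y=0$. Therefore
$$
\|Q\widehat\Sigma P\|\le2\|Q(\widehat\Sigma\Sigma_y-\Sigma_y\widehat\Sigma)\|\le4B\,\|g(\widehat\Sigma_y)-\Sigma_y\| .
$$
By (15), the left side is at least $\eta'\sqrt{k/\rho}-o(1)$. Since $k\asymp\rho\wedge h^{-1}$ and $\eta/\sqrt{h\rho}=h$,
$$
\widehat\Phi\gtrsim\frac1k\wedge\eta\sqrt{\frac k\rho}\gtrsim h\wedge\eta .
$$
Now (14) gives the result.

*Step 4: cases 2 and 3.* Take $k=2$. Given the features, the component of $\widehat\sigma$ along a unit eigenvector of $\widehat\Sigma$ with eigenvalue $\theta>0$ is normal with variance $\theta/n$. So almost surely every positive eigenvalue of $\widehat\Sigma$ is an eigenvalue of $\widehat\Sigma_y$.

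For case 2, with $\operatorname{Sp}$ denoting the spectrum, let
$$
\Phi(A,b)=1\wedge\max_{\theta\in\operatorname{Sp}(A_y)}\operatorname{dist}\big(\theta,\{0,\lambda_0,3/4,1\}\big).
$$
Weyl's inequality gives $\Phi\le\|A-\Sigma\|\wedge\|A-\Sigma_y\|$, so the algorithm is $M_0$-stable. By (15) and $\rho\ge16$, we have $\|(\widehat\Sigma-\eta'I)w_1\|\le2\eta'/3$ for large $m$. Hence $\widehat\Sigma$ has an eigenvalue in
$$
[\eta'/3,\ 5\eta'/3]\subseteq[\eta/12,\ 5/12].
$$
Choosing $m$ so that also $\lambda_0\le\eta/24$ gives $\widehat\Phi\ge\eta/24$.

For case 3, let $\Phi(A,b)=1\wedge(\|A_y\|-2)_+$. It vanishes within distance one of the base pairs, so the algorithm is uniformly $M_0$-stable. Since $\|\widehat\Sigma_y\|=\|\widehat\Sigma\|\ge\eta'\ge3$, we have $\widehat\Phi=1$.

In both cases (14) completes the proof. $\square$

**Remark 1.** In case 2, replace $\Phi$ by the larger function $1\wedge\|A-\Sigma\|$. The resulting algorithm is not adaptive, but it is uniformly $M_0$-stable at $(\Sigma,\sigma)$. Step 2 does not use adaptivity, so its error is again at least $c(\varepsilon+\eta)$ with probability at least $1/4$.

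### B.2 Proofs for Section 3

**Proof of Theorem 3, part 1.** Take $B$, $\Pi$ and $Z_j$ from Lemma 5, applied with $\nu/2$. Put
$$
W=\|\widehat\sigma-\sigma\|+\sum_{l\ge0}2^{-l}\|\Delta\Sigma^l\sigma\| .
$$
By Lemmas 3 and 5 and Markov's inequality, with probability at least $1-\nu$,
$$
W\lesssim\varepsilon,\qquad Z_{2t-1}\lesssim\varepsilon^2+\eta^{2t}/\rho,\qquad Z_{2t}\lesssim\varepsilon^2+\eta^{2t+1}/\rho. \tag{16}
$$
We work on this event. Note that $Z_j$ is nondecreasing in $j$, because $2B>1$.

Let $0\le j\le2t-1$ and $d_j=\widehat\Sigma^j\widehat\sigma-\Sigma^j\sigma$. We have
$$
d_{j+1}=\widehat\Sigma d_j+\Delta\Sigma^j\sigma,\qquad \|(I-\Pi)\widehat\Sigma\|\le2B .
$$
As $\Pi$ commutes with $\widehat\Sigma$, induction gives $\|(I-\Pi)d_j\|\lesssim W$. Next, iterating $\Pi v=\widehat\Sigma^{-1}\Pi(\Delta v+\Sigma v)$ gives
$$
\|\Pi\Sigma^j\sigma\|\le\sum_{l\ge0}2^{-l-1}\|\Delta\Sigma^{l+j}\sigma\|\le2^jW .
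$$
Together these bounds show that
$$
\|(I-\Pi)\widehat\Sigma^j\widehat\sigma-\Sigma^j\sigma\|\lesssim\varepsilon .
$$
Adding back the components in the range of $\Pi$, we obtain
$$
\begin{aligned}
\|\widehat\Sigma^j\widehat\sigma-\Sigma^j\sigma\|&\lesssim\varepsilon+Z_{2t-1}^{1/2}&&(0\le j\le t-1),\\
|\widehat\sigma^\top\widehat\Sigma^j\widehat\sigma-\sigma^\top\Sigma^j\sigma|&\lesssim\varepsilon+Z_{2t}&&(0\le j\le2t-1).
\end{aligned}
$$
By (16), both right sides are $O(\psi_t)$.

With $V=[\sigma,\dots,\Sigma^{t-1}\sigma]$, the population coefficient is $VH_t^{-1}V^\top\sigma$. Its norm is at least one, since $U_0\Sigma$ maps it to $\sigma$. We have shown that the sample versions of $V$, $H_t$ and $V^\top\sigma$ have errors $O(\psi_t)$. Since $\|V\|\le\sqrt t$ and $H_t\succeq I/M$, the claim follows when $\psi_t$ is below a small constant. Otherwise it holds trivially after enlarging $C$. $\square$

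**Proof of Theorem 3, part 2.** Use Design II with $k=t$. The matrix $H_t$ is positive definite and depends only on $t$. The population PLS coefficient is $\beta$. Let $C_1=C_1(q,t)$ be a large constant.

*Step 1: small $\eta$ or large $\varepsilon$.* Suppose that $\eta\le C_1$ or $\varepsilon\ge1/C_1$. Then $1\wedge\psi_t\lesssim\varepsilon$, using $\eta/\sqrt\rho\le\varepsilon$. On $\mathcal O$ we have $\|P\widehat\Sigma P\|\le t\,n^{-1}\sum_iR_i^2=t$. So Lemma 6 proves the claim for large $m$.

From now on, assume $\eta>C_1$ and $\varepsilon<1/C_1$. In particular, $n>C_1^2$.

*Step 2: residual polynomials.* Let $X$ be the design matrix, and put $K=XX^\top/n$ and $Y=X\beta/\sqrt n$. The PLS estimator $\widehat\beta$ satisfies
$$
X(\beta-\widehat\beta)/\sqrt n=\pi(K)Y,
$$
where $\pi$ minimizes $\|\pi(K)Y\|$ among polynomials of degree at most $t$ with $\pi(0)=1$. If $K$ is invertible, projecting $\beta-\widehat\beta$ onto the row space of $X$ gives
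$$
\|\widehat\beta-\beta\|^2\ge Y^\top\pi(K)^2K^{-1}Y=:\mathcal E(K,Y). \tag{17}
$$
The function $\mathcal E$ is continuous wherever $K$ is invertible and $KY,\dots,K^tY$ are linearly independent.

Fix the values of all $(R_i,s_i,J_i)$, of which there are finitely many. Then $Y$ is fixed, and $K$ converges in probability to a matrix $K_\infty$ as $m\to\infty$. We bound $\mathcal E(K_\infty,Y)$ from below and check that $(K_\infty,Y)$ is a continuity point.

*Step 3: the spectrum.* On $\mathcal O$, let $n_j$ count the indices $i\ne1$ with $J_i=j$. Put
$$
a_j=\frac{r^2t\lambda_jn_j}n,\qquad \alpha=\frac{R_1^2t\lambda_{J_1}}n\asymp\frac\eta\rho=n^{2/q-1},\qquad \delta=\frac{r^2\rho}{2n}\le\frac{\varepsilon^2}2 .
$$
For large $C_1$, the numbers $\alpha$, $\delta$ and $1-r^2$ are as small as we wish. By Chebyshev's inequality, with conditional probability at least $0.9$ we also have $|a_j-\lambda_j|\le1/(16t)$ for all $j$. We work on this event, whose probability exceeds $0.32$.

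Define orthonormal vectors in $\mathbb R^n$ by
$$
f_0=s_1e_1,\qquad f_j=n_j^{-1/2}\sum_{i\ne1,\,J_i=j}s_ie_i,
$$
and put $g_j=\sqrt{a_j}\,f_j+\mathbf 1_{\{j=J_1\}}\sqrt\alpha\,f_0$. Then
$$
K_\infty=\sum_{j=1}^tg_jg_j^\top+\delta(I-f_0f_0^\top)+\eta'f_0f_0^\top\succ0,\qquad Y=\sum_{j=1}^t\beta_jg_j .
$$
For $j\ne J_1$, the vector $f_j$ is an eigenvector with eigenvalue $a_j+\delta$. On $\operatorname{span}\{f_{J_1},f_0\}$, with $a=a_{J_1}$, the matrix and the component of $Y$ are
$$
\begin{pmatrix}a+\delta&\sqrt{a\alpha}\\ \sqrt{a\alpha}&\alpha+\eta'\end{pmatrix},\qquad \beta_{J_1}\begin{pmatrix}\sqrt a\\ \sqrt\alpha\end{pmatrix}.
$$
The eigenvalues of this block are within $\sqrt{a\alpha}$ of its diagonal entries. The larger one, $\theta_0\asymp\eta$, has an eigenvector $(b_0,1)^\top$ with
$$
0\le b_0=\frac{\sqrt{a\alpha}}{\theta_0-a-\delta}\le\sqrt\alpha .
$$
The squared component of $Y$ along it is therefore of order $\alpha$.

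It follows that $Y$ lies in the span of $t+1$ eigenvectors of $K_\infty$. Their eigenvalues $\theta_i$ and the squared components $\mu_i$ of $Y$ satisfy
$$
\theta_0\asymp\eta,\quad \mu_0\asymp\frac\eta\rho,\qquad |\theta_j-\lambda_j|\le\frac1{8t},\quad \mu_j\asymp1\quad(1\le j\le t). \tag{18}
$$
These eigenvalues are distinct, so $(K_\infty,Y)$ is a continuity point of $\mathcal E$.

*Step 4: the minimizer.* By Lagrange interpolation, the constraint $\pi(0)=1$ reads
$$
\sum_{i=0}^t\ell_i\,\pi(\theta_i)=1,\qquad \ell_i=\prod_{l\ne i}\frac{\theta_l}{\theta_l-\theta_i}.
$$
Minimizing $\sum_i\mu_i\pi(\theta_i)^2$ under this constraint gives
$$
\pi(\theta_i)=\frac{\ell_i}{\mu_iZ},\qquad Z=\sum_{i=0}^t\frac{\ell_i^2}{\mu_i}.
$$
By (18), $|\ell_0|\asymp\eta^{-t}$ and $|\ell_j|\asymp1$ for $j\ge1$. With $\vartheta=\eta^{2t+1}/\rho$, we get $Z\asymp1+1/\vartheta$ and
$$
\mathcal E(K_\infty,Y)=\frac1{Z^2}\sum_{i=0}^t\frac{\ell_i^2}{\mu_i\theta_i}\asymp(1\wedge\vartheta)^2\Big(1+\frac1{\eta\vartheta}\Big).
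$$
The last expression is at least one if $\vartheta\ge1$. If $\vartheta<1$, it equals $\vartheta^2+\eta^{2t}/\rho$.

For large $m$, outside a further event of probability $0.05$, we have $\mathcal E(K,Y)\ge\mathcal E(K_\infty,Y)/2$ and Lemma 6 applies. Combining that lemma with (17) gives $\|\widehat\beta-\beta\|\gtrsim1\wedge\psi_t$ with probability more than $1/4$. $\square$

**Proof of Proposition 1.** Put $G=(I+\Sigma)^{-1}$ and $\widehat G=(I+\widehat\Sigma)^{-1}$. Both have norm at most one, and the resolvent identity gives
$$
\widehat G^l\widehat\sigma-G^l\sigma=\widehat G^l(\widehat\sigma-\sigma)-\sum_{i=1}^l\widehat G^i\Delta G^{l-i+1}\sigma .
$$
By Lemma 3, this vector has expected norm at most $(l+1)L^2\varepsilon$. The vectors
$$
v_j=G^t\Sigma^j\sigma=G^{t-j}(I-G)^j\sigma,\qquad 0\le j\le t,
$$
are fixed linear combinations of $\sigma,G\sigma,\dots,G^t\sigma$. Their sample versions therefore have expected errors $O(\varepsilon)$.

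The columns of $V=[v_0,\dots,v_{t-1}]$ span the subspace (3), and
$$
V^\top\Sigma V=(v_i^\top v_{j+1})_{i,j=0}^{t-1}\succeq4^{-t}H_t .
$$
Moreover, $\|U_0\sigma\|\ge\sigma^\top G\sigma\ge1/2$. Since $V$ is a locally Lipschitz function of the pair, these bounds give uniform stability.

The population coefficient is $V(V^\top\Sigma V)^{-1}V^\top\sigma$, and its norm is at least $\|U_0\sigma\|$. By Markov's inequality, the sample versions of $V$, $V^\top\Sigma V$ and $V^\top\sigma$ have errors $O(\varepsilon)$ with probability at least $1-\nu$. We conclude as in part 1 of Theorem 3. $\square$

## References

Abdalla, P. and Zhivotovskiy, N. (2024). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.*

Castelli, L., Gannaz, I. and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

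Chun, H. and Keleş, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *J. R. Stat. Soc. B* 72.

Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* 47.

Finocchio, G. and Krivobokova, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

Finocchio, G. and Krivobokova, T. (2025). On identification in ill-posed linear regression. arXiv:2505.01297, version of March 2026.

Helland, I. S. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.* 17.

Jirak, M., Minsker, S., Shen, Y. and Wahl, M. (2025). Concentration and moment inequalities for sums of independent heavy-tailed random matrices. *Probab. Theory Relat. Fields*. arXiv:2407.12948.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

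Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Lin, Y., Shi, J. and Wang, P. (2026). High-dimensional nonsparse regression under covariate shift via importance-weighted partial least squares. arXiv:2611.13423.

Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* 166.

Ruhe, A. (1984). Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra Appl.* 58.

Singer, M., Krivobokova, T., Munk, A. and de Groot, B. (2016). Partial least squares for dependent data. *Biometrika* 103.

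Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*
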